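# Stability of Information-Based Routing with Steep Signals on Parallel Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Route guidance couples the densities of a road network to the choices of its users. For parallel paths with logit routing and strongly increasing free-flow outflows, Garjani, Cherukuri, Jayawardhana and Monshizadeh proved stability when the slopes of the announced signals are small in absolute value. We determine how much of this restriction is needed in the same model. Their lower bound on the slopes is sharp. Their upper bound can be deleted for uniqueness of the free-flow equilibrium and, with continuously differentiable signals, for local exponential stability of an interior one. On two paths it can also be deleted globally: if a free-flow equilibrium exists, every solution that remains in free flow converges to it exponentially. On three or more paths the same conclusion holds for arbitrarily steep signals, provided that the slope of each signal varies within an explicit square-root window. For increasing signals and identical linear outflows, we show that this window is optimal up to an absolute constant by constructing periodic solutions. We also give an exact invariance condition and, for nondecreasing outflows, a class of signals that recover an interior free-flow equilibrium from any congested state.

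## I. Introduction

Navigation services revise their advice about as quickly as traffic responds to it. An operator who chooses the announced travel times therefore closes a feedback loop and needs to know which announcements keep it stable. Actual travel times rise steeply with density, so a useful answer has to allow steep signals.

When the cost of a route depends instantaneously on its share of the demand, convergence of the logit dynamics for increasing costs is classical [2]. Sharp thresholds for affine instantaneous feedback are studied in [3]. Passivity methods also cover certain costs with dynamics of their own, such as first-order smoothing [4]–[6]. For a different model, in which finitely many users follow best responses, Ghosh [7] proves convergence on two parallel links and finds periodic orbits on more links.

Mass conservation and perturbed best responses were combined in [8], [9]. These works treat general networks with monotone costs by singular perturbation. They obtain convergence up to an error that vanishes as the route choices become slow.

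The closest work is that of Garjani et al. [1], who consider parallel paths without separating the timescales. They prove uniqueness and asymptotic stability of the free-flow equilibrium when every signal satisfies $|u_j'|<2\mu_m/(\lambda\eta)$. Here $\lambda$ is the inflow, $\eta$ is the responsiveness of the drivers, and $\mu_m>0$ bounds the slopes of the outflows from below. For responsive drivers, this forces the signals to be almost constant. We are not aware of a later improvement for this model.

*Contribution:* We keep the model and the outflow assumption of the stability result in [1], and enlarge its class of signals as follows.

1. On two paths, the one-sided bound $\inf u_j'>-2\mu_m/(\lambda\eta)$ suffices. If a free-flow equilibrium exists, it is unique and attracts, at an exponential rate, all solutions that stay in free flow.
2. On any number of paths, the same bound gives uniqueness and, for $C^1$ signals, local exponential stability of an interior equilibrium. The global conclusion holds under a further condition on how much each slope varies. This covers the whole class of [1] and all affine signals above the lower bound.
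3. The lower bound cannot be decreased, and the further condition cannot be dropped on three or more paths. For increasing signals and identical linear outflows, it is optimal up to an absolute constant.

The two-path result rests on an inequality for self-intersecting plane curves, and the general result on a Lyapunov function.

Section II states the model and the problem. Section III contains the results and their proofs. Section IV applies them to information design, and Section V concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, $\mathbf e_j$ for the coordinate vectors, and $t_+=\max(t,0)$. Inequalities involving derivatives of Lipschitz functions hold almost everywhere. If $F$ is Lipschitz and $\xi$ is a scalar $C^1$ function, then $\frac{d}{dt}F(\xi)=F'(\xi)\dot\xi$ for almost every $t$, where the product is read as zero when $\dot\xi=0$. The letter $C$ denotes constants that may change from line to line. They may depend on the system, but not on time or on the solution within the compact set under consideration.

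## II. Problem Statement

This section recalls the model of [1] and states the property we seek.

### A. Traffic density-flow model

A constant inflow $\lambda>0$ is divided among paths $j\in\mathcal P=\{1,\dots,p\}$, $p\ge2$. The density $x_j$ and the routing ratio $r_j$ satisfy
$$\dot x_j=-f_j(x_j)+\lambda r_j. \tag{1}$$
Path $j$ is in free flow when $x_j\in\mathcal X_j=[0,\bar x_j]$, and its critical flow is $\bar f_j=f_j(\bar x_j)$.

**Assumption 1.** Each $f_j$ is locally Lipschitz, $f_j(0)=0$, and $f_j'\ge\mu_j>0$ on $\mathcal X_j$.

This is the strong monotonicity assumption of [1]. Set $\mu_m=\min_j\mu_j$ and
$$\mathcal X=\prod_j\mathcal X_j,\qquad \mathcal R=\{r\ge0:\mathbf 1^\top r=1\},\qquad \mathcal R'=\{r\in\mathcal R:\lambda r\le\bar f\}.$$

### B. Information-based traffic dynamics

The operator announces a locally Lipschitz signal $u_j(x_j)$ for each path. With responsiveness $\eta>0$, the state $z=(x,r)\in\mathbb R^p_{\ge0}\times\mathcal R$ obeys
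$$\dot x=-f(x)+\lambda r,\qquad \dot r=-r+s(x),\qquad s_j(x)=\frac{e^{-\eta u_j(x_j)}}{Z(x)}, \tag{2}$$
where $Z(x)=\sum_i e^{-\eta u_i(x_i)}$. Adding a common constant to the signals does not affect (2), so their signs play no role. We measure slopes by the *gains*
$$g_j=\tfrac{\lambda\eta}{2}\,u_j'. \tag{3}$$
The class $\mathcal U$ of [1] consists of the $C^1$ signals such that, for all $j$,
$$|g_j|<\mu_m\ \text{ on }\mathcal X_j,\qquad \lambda e^{-\eta\min_{\mathcal X_j}u_j}\le\bar f_j\sum_i e^{-\eta\max_{\mathcal X_i}u_i}. \tag{4}$$

We call an equilibrium $z^{\rm eq}\in\mathcal X\times\mathcal R$ *exponentially stable in free flow* if there are $C,c>0$ such that every solution satisfies
$$\|z(t)-z^{\rm eq}\|\le Ce^{-ct}\|z(0)-z^{\rm eq}\|\quad\text{whenever }x([0,t])\subset\mathcal X. \tag{5}$$
The initial state need not be close to $z^{\rm eq}$. If $x^{\rm eq}\in\operatorname{int}\mathcal X$, then (5) keeps nearby solutions inside $\mathcal X$, so it implies local exponential stability.

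**Problem 1.** Determine which restrictions on the gains guarantee that a free-flow equilibrium of (2) is unique and exponentially stable in free flow.

## III. Equilibrium and Stability Analysis

### A. Existence of equilibrium

Let $G=f-\lambda s$. The equilibria of (2) are the points $(x,s(x))$ with $G(x)=0$. We begin with a modest refinement of the existence and invariance results of [1].

**Proposition 1.** Let Assumption 1 hold.

(i) There is an equilibrium in $\mathcal X\times\mathcal R$ if, for each $j$, $\lambda s_j(x)\le\bar f_j$ at all $x\in\mathcal X$ with $x_j=\bar x_j$.

(ii) The set $\mathcal X\times\mathcal R'$ is nonempty and positively invariant if and only if
$$\lambda s(x)\le\bar f\qquad\forall x\in\mathcal X. \tag{6}$$

*Proof.* (i) We have $G_j<0$ on the face $x_j=0$ and $G_j\ge0$ on the opposite face. The Poincaré–Miranda theorem gives a zero of $G$.

(ii) Under (6), $s(x)\in\mathcal R'$, so $\dot r$ points into the convex set $\mathcal R'$. For $r\in\mathcal R'$, we have $\dot x_j\ge0$ at $x_j=0$ and $\dot x_j\le0$ at $x_j=\bar x_j$. Nagumo's theorem gives invariance.

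Conversely, suppose that $\lambda s_j(x)>\bar f_j$ and $\mathcal R'\neq\emptyset$. Then $\bar f_j<\lambda$, so $\mathcal R'$ contains a point with $\lambda r_j=\bar f_j$. At that point $\dot r_j>0$, and the solution leaves the set. ∎

The second inequality in (4) implies (6), which in turn implies the hypothesis of (i).

### B. Uniqueness of equilibrium

We replace the two-sided bound in (4) by
$$\operatorname*{ess\,inf}_{\mathcal X_j}\,(f_j'+g_j)>0\qquad\forall j\in\mathcal P. \tag{7}$$

**Lemma 1.** For $r,\hat r\in\mathcal R$ with positive entries,
$$J(r,\hat r):=\sum_j(r_j-\hat r_j)\log\frac{r_j}{\hat r_j}\ge2\|r-\hat r\|^2 .$$

*Proof.* Let $d=r-\hat r$. Adding Pinsker's inequality $\sum_j r_j\log(r_j/\hat r_j)\ge\frac12\|d\|_1^2$ to its counterpart with $r,\hat r$ exchanged gives $J\ge\|d\|_1^2$. Since $\mathbf 1^\top d=0$, we have $\|d\|_\infty\le\frac12\|d\|_1$, and hence $\|d\|^2\le\frac12\|d\|_1^2$. ∎

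**Proposition 2.** Under Assumption 1 and (7), $\|x-\hat x\|\le C\|G(x)-G(\hat x)\|$ for all $x,\hat x\in\mathcal X$. In particular, $\mathcal X\times\mathcal R$ contains at most one equilibrium.

*Proof.* Let $\Delta$ denote the difference between values at $x$ and $\hat x$. Lemma 1 gives $-\eta\,\Delta u^\top\Delta s=J(s(x),s(\hat x))\ge2\|\Delta s\|^2$. Substituting $\lambda\Delta s=\Delta f-\Delta G$, we obtain
$$(\Delta f-\Delta G)^\top\big(\Delta f+\tfrac{\lambda\eta}{2}\Delta u-\Delta G\big)\le0. \tag{8}$$
Both $f_j$ and $f_j+\frac{\lambda\eta}{2}u_j$ are Lipschitz and strongly increasing. Expanding (8) therefore yields $\|\Delta x\|^2\le C\|\Delta x\|\|\Delta G\|$. ∎

### C. A criterion for exponential stability

Property (5) does not involve the data outside $\mathcal X$. To prove it, we may replace $f_j$ and $u_j$ outside $\mathcal X_j$ by continuous affine extensions to $\mathbb R$, with slopes at least $\mu_j$ and at least $0$, respectively. We call the result a *continued system*.

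For a continued system, the bounds in Assumption 1 and (7) persist on $\mathbb R$, so Proposition 2 holds on $\mathbb R^p$. The compact set
$$\mathcal K=[0,M]^p\times\mathcal R,\qquad M=\max_j\max(\bar x_j,\lambda/\mu_j),$$
is positively invariant.

**Lemma 2.** (i) Solutions of (2) that remain in a fixed compact set satisfy
$$\|G(x(t))\|+\|r(t)-s(x(t))\|\le C\|\dot x\|_{L^2(t,t+1)} .$$

(ii) Let Assumption 1 and (7) hold, and let $z^{\rm eq}\in\mathcal X\times\mathcal R$ be an equilibrium. Suppose that the solutions in $\mathcal K$ of a continued system satisfy
$$\int_0^T\|\dot x\|^2dt\le B(z(0),z(T))\qquad\forall T\ge1,$$
where $B$ is continuous on $\mathcal K\times\mathcal K$ and $B(z,z^{\rm eq})\le C\|z-z^{\rm eq}\|^2$. Then (5) holds.

*Proof.* (i) It suffices to treat $t=0$. Put $\beta=\|\dot x\|_{L^2(0,1)}$ and $x^0=x(0)$. On $[0,1]$ we have $\|x(t)-x^0\|\le\beta$, and variation of constants gives $r(t)=s(x^0)+e^{-t}(r(0)-s(x^0))+O(\beta)$. Thus
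$$\dot x(t)=-G(x^0)+\lambda e^{-t}\big(r(0)-s(x^0)\big)+O(\beta).$$
The functions $1$ and $e^{-t}$ are linearly independent in $L^2(0,1)$, so both coefficients are $O(\beta)$.

(ii) Since $B$ is bounded, $I(t)=\int_t^\infty\|\dot x\|^2$ is finite. By (i) and Proposition 2,
$$\|z(t)-z^{\rm eq}\|^2\le C\big(I(t)-I(t+1)\big). \tag{9}$$
In particular $z(t)\to z^{\rm eq}$. Apply the hypothesis from time $t$ and let $T\to\infty$ to get $I(t)\le C\|z(t)-z^{\rm eq}\|^2$. Together with (9), this gives $I(t+1)\le\kappa I(t)$ for a fixed $\kappa<1$. Hence $I(t)\le Ce^{-2ct}\|z(0)-z^{\rm eq}\|^2$ for some $c>0$, and (9) gives (5). ∎

### D. Stability on two paths

For $p=2$, the total density changes at the rate
$$m(x)=\lambda-f_1(x_1)-f_2(x_2),$$
which does not depend on $r$. This constrains how the plane curve $x(t)$ can cross itself. The next lemma exploits the constraint. It uses Green's formula, as Bendixson's criterion does, after splitting the curve by winding number, as in Seifert's smoothing of knot diagrams.

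For a planar field $P=(P^{(1)},P^{(2)})$, write $\operatorname{curl}P=\partial_1P^{(2)}-\partial_2P^{(1)}$.

**Lemma 3.** Let $f_1,f_2:\mathbb R\to\mathbb R$ and $P_1,P_2:\mathbb R^2\to\mathbb R^2$ be Lipschitz, with $\operatorname{curl}P_1\le0\le\operatorname{curl}P_2$. Let $\gamma$ be a $T$-periodic plane curve with Lipschitz derivative and $\dot\gamma_1+\dot\gamma_2=m(\gamma)$. Then
$$\mathcal I(\gamma):=\int_0^T\min_{j=1,2}\big[P_j(\gamma)^\top\dot\gamma-\dot\gamma_j\ddot\gamma_j\big]dt\le0 .$$

*Proof.* Call a smooth $T$-periodic curve *generic* if it is immersed and its only self-intersections are finitely many transversal double points. Generic curves are dense in the $C^\infty$ topology [10, Chs. II–III], and hence in the periodic Sobolev space $W^{2,1}$. The functional $\mathcal I$ is continuous on that space.

*Step 1: splitting a generic curve.* Let $\varphi$ be generic, and let $W(x)$ be its winding number about $x$. The value of $W$ immediately to the left of the curve exceeds the value to the right by one. Put $\chi(t)=1$ if the value to the right of $\varphi(t)$ is nonnegative, and $\chi(t)=0$ otherwise.

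Across the curve, $\max(W,0)$ jumps by $\chi$ and $\min(W,0)$ jumps by $1-\chi$. Green's formula, summed over the bounded components of the complement of the curve, gives
$$\int_0^T\chi\,P_1(\varphi)^\top\dot\varphi\,dt=\iint\max(W,0)\operatorname{curl}P_1\le0,$$
$$\int_0^T(1-\chi)P_2(\varphi)^\top\dot\varphi\,dt=\iint\min(W,0)\operatorname{curl}P_2\le0 .$$
Bound the minimum in $\mathcal I$ by the combination with weights $\chi$ and $1-\chi$. Since $\int_0^T\dot\varphi_2\ddot\varphi_2\,dt=0$,
$$\mathcal I(\varphi)\le-\int_0^T\chi\,\dot Q_\varphi\,dt,\qquad Q_\varphi:=\tfrac12(\dot\varphi_1^2-\dot\varphi_2^2). \tag{10}$$

The function $\chi$ can jump only at double points. Label the two passage times $t_a,t_b$ of such a point so that $a=\dot\varphi(t_a)$ and $b=\dot\varphi(t_b)$ satisfy $\det(a,b)>0$. Let $k$ be the winding number of the sector lying to the right of both strands. The winding number to the right of the curve changes from $k+1$ to $k$ at $t_a$, and from $k$ to $k+1$ at $t_b$. So $\chi$ jumps only if $k=-1$, and then it falls at $t_a$ and rises at $t_b$. For every absolutely continuous periodic $H$, it follows that
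$$\int_0^T\chi\dot H\,dt=\sum_{\text{double points with }k=-1}\big(H(t_a)-H(t_b)\big). \tag{11}$$

*Step 2: the sign at a crossing.* Generic approximations of $\gamma$ need not satisfy its velocity constraint exactly, so we modify $Q_\varphi$. Fix $\delta>0$. On the open set $\{(\zeta,v)\in\mathbb R\times\mathbb R^2:|v_1+v_2-\zeta|<\delta/2\}$, define the $C^1$ function
$$\Psi(\zeta,v)=(|\zeta|-\delta)_+^2\,\frac{v_1-v_2}{2(v_1+v_2)},$$
read as zero when $|\zeta|\le\delta$. Let $\tilde m$ be obtained from $m$ by mollifying $f_1$ and $f_2$. If $\tilde m$ is close to $m$ and $\varphi$ is close to $\gamma$, then $H=\Psi(\tilde m(\varphi),\dot\varphi)$ is well defined.

At a double point, both passages have the same value $\zeta=\tilde m(\varphi)$. If $|\zeta|\le\delta$, then $H(t_a)=H(t_b)=0$. Otherwise $a_1+a_2$ and $b_1+b_2$ both have the sign of $\zeta$, and
$$H(t_a)-H(t_b)=(|\zeta|-\delta)^2\frac{\det(a,b)}{(a_1+a_2)(b_1+b_2)}>0 .$$
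Thus (10) and (11) give
$$\mathcal I(\varphi)\le\|\dot H-\dot Q_\varphi\|_{L^1(0,T)}. \tag{12}$$

*Step 3: passing to the limit.* First let $\varphi\to\gamma$ in $W^{2,1}$. Next remove the mollification, noting that $\tilde m(\gamma)\to m(\gamma)$ in $W^{1,1}$ by the chain rule and dominated convergence. With $\zeta=\dot\gamma_1+\dot\gamma_2$ and $h_\delta(\zeta)=(|\zeta|-\delta)_+^2/\zeta$, inequality (12) becomes
$$\mathcal I(\gamma)\le\tfrac12\Big\|\frac{d}{dt}\big[(h_\delta(\zeta)-\zeta)(\dot\gamma_1-\dot\gamma_2)\big]\Big\|_{L^1(0,T)} .$$
We have $|h_\delta(\zeta)-\zeta|\le2\delta$ and $h_\delta'(\zeta)=(1-\delta^2/\zeta^2)_+$. Moreover, $\dot\zeta=0$ almost everywhere on $\{\zeta=0\}$. By dominated convergence, the right-hand side tends to zero as $\delta\to0$. ∎

**Proposition 3.** Let $p=2$, and let Assumption 1 and (7) hold. Then any equilibrium in $\mathcal X\times\mathcal R$ is exponentially stable in free flow.

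*Proof.* Take a continued system, a solution in $\mathcal K$, and $T\ge1$. Put $\Delta=\|z(T)-z(0)\|$. By Lemma 2, it suffices to show that $\|\dot x\|_{L^2(0,T)}\le C\Delta$, with $C$ independent of $T$.

We first close the trajectory. On $[0,T]$ let
$$\tilde r(t)=r(t)+(1-t)_+\big(r(T)-r(0)\big).$$
Then $\mathbf 1^\top\tilde r=1$ and $\tilde r(0)=\tilde r(T)$, so $\tilde r$ has a Lipschitz periodic extension. The period map of the scalar equation $\dot\gamma_j=-f_j(\gamma_j)+\lambda\tilde r_j$ is a contraction of $\mathbb R$ with factor $e^{-\mu_jT}$. Let $\gamma_j$ be its periodic solution. The curve $\gamma$ satisfies the hypotheses of Lemma 3.

The error $d_j=|\gamma_j-x_j|$ obeys $\dot d_j\le-\mu_jd_j+\lambda\Delta(1-t)_+$, so $d_j(t)\le(d_j(0)+C\Delta)e^{-\mu_jt}$. Periodicity gives $d_j(0)\le d_j(T)+\Delta$. Since $T\ge1$, these inequalities imply $d_j(0)\le C\Delta$. For the residual $R=\lambda(\dot{\tilde r}+\tilde r-s(\gamma))$, the identity $\dot r+r=s(x)$ then gives
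$$\|R\|_{L^2(0,T)}+\|\dot\gamma-\dot x\|_{L^2(0,T)}\le C\Delta. \tag{13}$$

Now define
$$P_1=\big(\lambda s_1-f_1-\tfrac m2,\ \tfrac m2\big),\qquad P_2=\big(\tfrac m2,\ \lambda s_2-f_2-\tfrac m2\big).$$
Because $s_1s_2\le\frac14$ and $g_j\ge-f_j'$,
$$\operatorname{curl}P_1=-2s_1s_2g_2-\tfrac12(f_1'+f_2')\le0,\qquad \operatorname{curl}P_2=2s_1s_2g_1+\tfrac12(f_1'+f_2')\ge0 .$$
Differentiating the equation for $\gamma_j$ gives $\ddot\gamma_j+(1+f_j')\dot\gamma_j=\lambda s_j-f_j+R_j$. If $i$ denotes the other index, then
$$P_j^\top\dot\gamma-\dot\gamma_j\ddot\gamma_j=(1+f_j')\dot\gamma_j^2-R_j\dot\gamma_j+\tfrac12(\dot\gamma_i^2-\dot\gamma_j^2)\ge\tfrac12\|\dot\gamma\|^2-\|R\|\|\dot\gamma\| .$$
This bound holds for both values of $j$. Lemma 3 and the Cauchy–Schwarz inequality give $\|\dot\gamma\|_{L^2}\le2\|R\|_{L^2}$, and (13) finishes the proof. ∎

### E. Stability on any number of paths

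For general $p$, we require constants $\theta,\varepsilon>0$ and positive Lipschitz functions $k_j$ on $\mathcal X_j$ such that
$$k_jf_j'+(1-\theta)g_j-\frac{(k_j-g_j)^2}{4\theta}-\tfrac12k_j'\,(q-f_j)\ge\varepsilon \tag{14}$$
on $\mathcal X_j$, for all $q\in[0,\lambda]$ and $j\in\mathcal P$. The quadratic term penalizes the distance from $g_j$ to a reference gain $k_j$, which may be arbitrarily large. Corollary 1 gives explicit cases.

**Proposition 4.** Let Assumption 1, (7) and (14) hold. Then any equilibrium in $\mathcal X\times\mathcal R$ is exponentially stable in free flow.

*Proof.* For $x_j>\bar x_j$, continue the system with $f_j'=\max(\mu_j,\theta)$ and $g_j=k_j=k_j(\bar x_j)$. There the left side of (14) is at least $k_j(\bar x_j)$. After decreasing $\varepsilon$, (14) therefore holds on $\mathbb R_{\ge0}$.

Write $v=\lambda r-f(x)=\dot x$ and $w=\lambda(s(x)-r)=\lambda\dot r$. Define
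$$D=\sum_jr_j\log\frac{r_j}{s_j(x)},\qquad \Phi=\lambda\log Z(x)+\eta\sum_j\int_0^{x_j}f_ju_j',$$
$$V=\theta\lambda D+(1-\theta)\Phi+\frac1\lambda\sum_jk_j(x_j)v_j^2. \tag{15}$$
With $0\log0=0$, the function $V$ is continuous on $\mathcal K$. For $t>0$ all entries of $r(t)$ are positive. Using $\frac{d}{dt}\log Z=-\eta s^\top\dot u$, we find
$$\dot D=-J(r,s)-\eta\,\dot r^\top\dot u,\qquad \dot\Phi=-\eta(v+w)^\top\dot u,\qquad \dot v_j=w_j-f_j'v_j .$$
Since $\frac{\lambda\eta}{2}\dot u_j=g_jv_j$, Lemma 1 gives
$$\frac\lambda2\dot V\le\sum_j\Big[-\theta w_j^2+(k_j-g_j)v_jw_j-\big(k_jf_j'+(1-\theta)g_j-\tfrac12k_j'v_j\big)v_j^2\Big].$$
Maximize over each $w_j$ and apply (14) with $q=\lambda r_j$. This yields
$$\tfrac\lambda2\dot V\le-\varepsilon\|\dot x\|^2. \tag{16}$$

We apply Lemma 2 with $B(z,\hat z)=\frac{\lambda}{2\varepsilon}(V(z)-V(\hat z))$, so it remains to check that $V(z)-V(z^{\rm eq})\le C\|z-z^{\rm eq}\|^2$ on $\mathcal K$. The terms involving $D$ and $v$ have this bound, because $0\le D\le\sum_j(r_j-s_j)^2/s_j$ and both $r-s$ and $v$ are Lipschitz and vanish at $z^{\rm eq}$. Finally,
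$$\Phi(x)-\Phi(x^{\rm eq})=\lambda\Big[\log\frac{Z(x)}{Z(x^{\rm eq})}+\eta\,(r^{\rm eq})^\top\big(u(x)-u(x^{\rm eq})\big)\Big]+\eta\sum_j\int_{x_j^{\rm eq}}^{x_j}\big(f_j-f_j(x_j^{\rm eq})\big)u_j' .$$
The bracket is the remainder after the linear Taylor term of $\log Z$, viewed as a function of $u$. Both terms are thus $O(\|x-x^{\rm eq}\|^2)$. ∎

**Remark 1.** The components of (15) have familiar origins. The relative entropy $D$ is the standard Lyapunov and storage function of the logit dynamics [2], [5]. Squared velocities go back to Krasovskii and serve as storage for smoothed affine payoffs in [4]. The term $\Phi$ is an integral of Lur'e–Popov type, and square-root conditions like those below arise from the circle criterion for second-order systems [11]. Combining them as in (15) accommodates nonlinear outflows that differ between paths and nonlinear signals with slopes of either sign.

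**Corollary 1.** Let Assumption 1 hold, and suppose $a_j\le g_j\le b_j$ on $\mathcal X_j$. Any one of the following conditions, imposed for all $j$, implies (7) and (14).

(a) $a_j>-\mu_j$ and $\sqrt{b_j+\mu_j}-\sqrt{a_j+\mu_j}<2\sqrt{\mu_j}$. In this case one can take $\theta=1$.

(b) $a_j\ge0$ and $\sqrt{b_j}-\sqrt{a_j}<1+\mu_m$.

(c) $u_j\in C^2(\mathcal X_j)$, $u_j'>0$, and $(q-f_j)u_j''<2(1+\mu_j)u_j'$ at every point of $\mathcal X_j$ for $q\in\{0,\lambda\}$.

*Proof.* Condition (7) is immediate in each case. For (a) and (b), we seek a constant $k_j>0$ and drop the index $j$. For $0<\theta<1+\mu$, set $\alpha=2\sqrt{\theta(1+\mu-\theta)}$ and $\beta=4\theta^2\mu^2/\alpha^2$. The left side of (14), multiplied by $4\theta$, is at least
$$4\theta\big(k\mu+(1-\theta)g\big)-(k-g)^2=\alpha^2(g+\beta)-(k-g-2\theta\mu)^2 .$$
This expression is concave in $g$, so positivity at $g=a$ and $g=b$ suffices.

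For $g>-\beta$, it is positive when $k$ lies in the open interval with center $g+2\theta\mu$ and radius $\alpha\sqrt{g+\beta}$. The intervals for $g=a$ and $g=b$ intersect exactly when
$$\sqrt{b+\beta}-\sqrt{a+\beta}<\alpha,$$
and they then share a point between their centers.

For (a), take $\theta=1$, so that $\alpha=2\sqrt\mu$ and $\beta=\mu$. For (b), take $\theta=(1+\mu_m)/2$. Then $\alpha\ge1+\mu_m$, while $\sqrt{b+\beta}-\sqrt{a+\beta}\le\sqrt b-\sqrt a$. In both cases the centers are positive, so $k>0$.

For (c), take $k_j=g_j$ and $\theta>0$ small, using compactness of $\mathcal X_j$. ∎

Case (a) includes every affine signal with $g_j>-\mu_j$, and every signal whose gains range over a compact subset of $(-\mu_j,3\mu_j)$. Case (c) does not involve $\eta$.

**Corollary 2.** Let Assumption 1 hold, and let each $u_j$ be $C^1$ with $g_j>-\mu_j$ at every point of $\mathcal X_j$. For any $p$, an equilibrium in $\operatorname{int}\mathcal X\times\mathcal R$ is the only free-flow equilibrium and is locally exponentially stable.

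*Proof.* Proposition 2 gives uniqueness. Keep $u_j$ on a short interval around $x_j^{\rm eq}$ and continue it by tangent lines. By continuity of $g_j$, the new signals satisfy Corollary 1(a). Proposition 4 applies to the new system, which agrees with (2) near the equilibrium. ∎

This is [1, Proposition 3] with the upper bound on the slopes removed. The function $V$ also handles initial states outside free flow.

**Proposition 5.** Let Assumption 1, (7) and (14) hold with $\theta\le1$, and let $z^{\rm eq}\in\operatorname{int}\mathcal X\times\mathcal R$ be an equilibrium. Suppose that each $f_j$ is nondecreasing on $\mathbb R_{\ge0}$ and that $g_j=k_j(\bar x_j)$ for $x_j>\bar x_j$. Then every solution in $\mathbb R^p_{\ge0}\times\mathcal R$ converges to $z^{\rm eq}$, and so remains in free flow after a finite time.

*Proof.* Since (14) has a positive margin and $k_j,g_j$ are bounded, we may assume $\theta<1$. Continue $k_j$ as a constant. For $x_j>\bar x_j$, the left side of (14) is at least $(1-\theta)k_j(\bar x_j)>0$. Hence (16) holds everywhere for the original system, with a smaller $\varepsilon$.

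We have $V\ge(1-\theta)\Phi$ and $\log Z\ge-\eta(r^{\rm eq})^\top u$. Therefore
$$\Phi(x)\ge\eta\sum_j\int_0^{x_j}(f_j-\lambda r_j^{\rm eq})u_j'-C .$$
The right side tends to infinity with $\|x\|$, since $f_j\ge\bar f_j>\lambda r_j^{\rm eq}$ beyond $\bar x_j$. Every solution is thus bounded and has $\dot x\in L^2(0,\infty)$. By Lemma 2(i), its limit points are equilibria.

Compare any equilibrium with $z^{\rm eq}$ in (8), where now $\Delta G=0$. If $\Delta x_j\ne0$, then both $\Delta f_j$ and $\Delta f_j+\frac{\lambda\eta}{2}\Delta u_j$ are nonzero with the sign of $\Delta x_j$, because $x_j^{\rm eq}$ is interior. Hence $\Delta x=0$. ∎

We can now state the enlarged class:
$$\mathcal U^\star=\{u:\ (7)\text{ holds and, if }p\ge3,\ (14)\text{ holds}\}.$$

**Theorem 1.** Let Assumption 1 hold and let $u\in\mathcal U^\star$.

(i) There is at most one equilibrium in $\mathcal X\times\mathcal R$. If it exists, it is exponentially stable in free flow.

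(ii) If (6) also holds, the equilibrium exists. Every solution starting in $\mathcal X\times\mathcal R'$ then stays there and satisfies the estimate in (5) for all $t\ge0$.

Every signal in the class $\mathcal U$ of [1] belongs to $\mathcal U^\star$ and satisfies (6).

*Proof.* Parts (i) and (ii) follow from Propositions 1–4. The two inequalities in (4) imply Corollary 1(a) and (6), respectively. ∎

### F. Sharpness of the conditions

In this subsection, $f_j(x_j)=\mu x_j$ on $\mathcal X_j=[0,\lambda/\mu]$ for all $j$. Then (6) holds for every signal, and every free-flow equilibrium is interior.

**Proposition 6.** For every $p\ge2$ and $a<-\mu$, there are affine signals with $g_j=a$ that have an unstable free-flow equilibrium.

*Proof.* Choose a positive $r^*\in\mathcal R$ with $r_1^*=r_2^*$ and $2r_1^*a<-\mu$. Choose the intercepts so that $s(\lambda r^*/\mu)=r^*$. In the linearization, a density perturbation $\xi(t)(\mathbf e_1-\mathbf e_2)$ satisfies
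$$\ddot\xi+(1+\mu)\dot\xi+(\mu+2r_1^*a)\xi=0,$$
which has a positive characteristic root. ∎

To test the window in Corollary 1(b), we need a periodic solution of an auxiliary system. Let $E=\{y\in\mathbb R^3:\mathbf 1^\top y=0\}$, $\rho=\frac1{14}(5,5,4)^\top$ and $\sigma(y)=e^{-y}/\mathbf 1^\top e^{-y}$. On $E$, consider
$$\ddot y+\epsilon\dot y+\nu y=\sigma\big(Ny+Nh(y_1)\mathbf e_1\big)-\rho. \tag{17}$$

**Lemma 4.** There are absolute constants $N,C_0,\epsilon_0>0$ with the following property. Whenever $0\le\nu\le\epsilon\le\epsilon_0$, there is a smooth $h$ with $\sup|h'|\le C_0\epsilon$ for which (17) has a nonconstant periodic solution.

*Proof.* We find an orbit without damping, and then show that a small $h$ can compensate for the damping.

*Step 1: the limit $N=\infty$.* For $\epsilon=\nu=0$ and $h=0$, the limiting equation is $\ddot y=\mathbf e_j-\rho$, where $j$ indexes the smallest coordinate. Use $d=y_1-y_2$ and $y_3$ as coordinates on $E$. For $\tau$ near $5$, start from
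$$d=0,\qquad \dot d=-\tfrac32,\qquad y_3=\zeta:=\tfrac{\tau^2}{7}-\tfrac{(\tau-3)(6-\tau)}{6},\qquad \dot y_3=0 .$$
The solution on $[0,8]$ is the $C^1$ curve given by the following table.

| Interval | $j$ | $d$ | $y_3$ |
|---|---|---|---|
| $[0,3]$ | 1 | $d=t(t-3)/2$ | $y_3=\zeta-t^2/7$ |
| $[3,\tau]$ | 2 | $d=(t-3)(6-t)/2$ | $y_3=\zeta-t^2/7$ |
| $[\tau,8]$ | 3 | $\dot d=9/2-\tau$ | $\dot y_3=5t/7-\tau$ |

To verify the indices, use $2(y_3-\min(y_1,y_2))=3y_3+|d|$. For $\tau=5$ we have $\zeta=68/21$. The quantity $3y_3+|d|$ is then positive on $[0,5)$, has a simple zero at $5$, and is negative on $(5,8]$. The same pattern holds for nearby $\tau$.

The velocity $\dot y_3$ vanishes at $t=7\tau/5$, where
$$d(7\tau/5)=\tfrac12(\tau-3)(6-\tau)+\tfrac25\tau\big(\tfrac92-\tau\big). \tag{18}$$
At $\tau=5$, this expression vanishes and has derivative $-27/10$.

*Step 2: an orbit for large finite $N$.* Keep $\epsilon=\nu=0$, $h=0$ and the same initial data. The accelerations are uniformly bounded, so as $N\to\infty$ the solutions have subsequential limits in $C^1[0,8]$. Any limit solves the limiting equation wherever its smallest coordinate is unique. The ties at $t=0,3,\tau$ each involve two coordinates with different velocities. Interval by interval, the limit must therefore be the solution in the table. This argument allows $\tau$ to vary with $N$, so the convergence is uniform for $\tau$ near $5$.

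On $[6,8]$ we have $\ddot y_3\to5/7$ uniformly. Thus $\dot y_3$ has a unique zero there, which is continuous in $\tau$ and tends to $7\tau/5$. By the sign change in (18), there are $\tau_N\to5$ and $t_N\to7$ such that $d(t_N)=\dot y_3(t_N)=0$.

The equation is invariant under time reversal combined with the exchange of $y_1$ and $y_2$. The states at times $0$ and $t_N$ are fixed by this symmetry. Hence the solution $y^N$ has period $2t_N$. It converges in $C^1$ on compact intervals to a $14$-periodic curve, whose switches in $[-7,7]$ are as follows.

| Time $t_k$ | $-5$ | $-3$ | $0$ | $3$ | $5$ |
|---|---|---|---|---|---|
| Tied pair $(i,j)$ | $(1,3)$ | $(1,2)$ | $(1,2)$ | $(1,2)$ | $(2,3)$ |
| $c_k=\lvert\dot y_i-\dot y_j\rvert$ | $67/28$ | $3/2$ | $3/2$ | $3/2$ | $67/28$ |
| $y_1$ | $-1/3$ | $-41/42$ | $-34/21$ | $-41/42$ | $2/3$ |

*Step 3: surjectivity of the linearization.* Let $\mathcal H$ be spanned by two smooth compactly supported functions. The first equals one at $-1/3$, the second equals one at $-34/21$, and each vanishes at the other listed values of $y_1$.

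Regard the difference between the two sides of (17) as a smooth map of $(y,h,\epsilon,\nu)$. Here $h\in\mathcal H$, $y$ is a $2t_N$-periodic $E$-valued $C^2$ function, and the values are continuous periodic $E$-valued functions. At $(y^N,0,0,0)$, the derivative in $(y,h)$ is
$$(\xi,h)\mapsto\ddot\xi+A_N\xi+h(y_1^N)A_N\mathbf e_1, \tag{19}$$
where, with $\sigma=\sigma(Ny^N)$,
$$A_N=N\sum_{i<j}\sigma_i\sigma_j(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top .$$
We claim that (19) is onto for all large $N$. Otherwise, along a sequence $N\to\infty$, the Fredholm alternative gives periodic $E$-valued functions $\psi^N$ with $\max\|\psi^N\|=1$ and
$$\ddot\psi^N+A_N\psi^N=0,\qquad \int_{-t_N}^{t_N}h(y_1^N)\,\mathbf e_1^\top A_N\psi^N\,dt=0\quad\forall h\in\mathcal H. \tag{20}$$

Near a switch between $i$ and $j$,
$$N\sigma_i\sigma_j=\frac{(1+o(1))\,N}{4\cosh^2\big(N(y_i^N-y_j^N)/2\big)} .$$
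The other terms of $A_N$ are exponentially small there, as is $A_N$ away from the switches. Changing variables to $y_i^N-y_j^N$ shows that $A_N\,dt$ has bounded mass per period. It also shows that $A_N\,dt$ converges weakly to the sum of the point masses $c_k^{-1}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$ at the times $t_k$.

Consequently $\ddot\psi^N$ is bounded in $L^1$. Since $\dot\psi^N$ has mean zero, it is uniformly bounded. A subsequence of $\psi^N$ thus converges locally uniformly to a $14$-periodic, piecewise affine $\psi$ with $\max\|\psi\|=1$. Its derivative jumps only at the times $t_k$, by
$$-c_k^{-1}(\psi_i-\psi_j)(t_k)\,(\mathbf e_i-\mathbf e_j). \tag{21}$$

The integral conditions in (20) give $\psi_1(-5)=\psi_3(-5)$ and $\psi_1(0)=\psi_2(0)$, so there is no jump at $-5$ or $0$. Then $\dot\psi_3$ can jump only at $5$. Periodicity forces this jump to vanish and $\psi_3$ to be constant. By (21), no component jumps at $5$.

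Thus $\phi=\psi_1-\psi_2$ has corners only at $\pm3$, and $\phi(0)=0$. We have $\phi(t)=\kappa t$ on $[-3,3]$ for some $\kappa$, and by periodicity $\phi$ has slope $-3\kappa/4$ on $[3,11]$. Its derivative jumps by $-7\kappa/4$ at $t=3$, whereas (21) requires the jump $-2\cdot\frac23\cdot3\kappa=-4\kappa$. Hence $\kappa=0$ and $\psi_1=\psi_2=-\psi_3/2$. The equality $\psi_1(-5)=\psi_3(-5)$ now gives $\psi=0$, a contradiction.

*Step 4: adding the damping.* Fix one large $N$ for which (19) is onto. Its kernel is finite dimensional, so it has a closed complement. The implicit function theorem on this complement gives solutions $(y,h)$ of (17) that depend smoothly on small $(\epsilon,\nu)$ and equal $(y^N,0)$ at the origin. Since $\mathcal H$ is finite dimensional, $\sup|h'|=O(|\epsilon|+|\nu|)$. The function $y$ is close to $y^N$, so it is nonconstant. ∎

**Theorem 2.** There is an absolute constant $C_*$ with the following property. Let $p\ge3$, let $\lambda,\eta,\mu>0$, and let $f_j(x_j)=\mu x_j$ on $\mathcal X_j=[0,\lambda/\mu]$. If $0\le a<b$ and
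$$\sqrt b-\sqrt a\ge C_*(1+\mu),$$
then there are smooth, strictly increasing signals, with $a\le g_1\le b$ and $u_2,\dots,u_p$ affine, for which (2) has a nonconstant periodic solution in $\operatorname{int}\mathcal X\times\mathcal R$.

*Proof.* In Lemma 4, decrease $\epsilon_0$ so that $\epsilon_0\le1$ and $C_0\epsilon_0<1$. Set
$$C_*=\frac{\sqrt{2N}}{\epsilon_0},\qquad \omega=\frac{\sqrt a+\sqrt b}{\sqrt{2N}},\qquad \epsilon=\frac{1+\mu}{\omega},\qquad \nu=\frac{\mu}{\omega^2}.$$
Then $\nu\le\epsilon^2/4\le\epsilon\le\epsilon_0$. Take $y$ and $h$ from the lemma.

For $p=3$, put $Y_j(x_j)=\omega^2(x_j/\lambda-\rho_j/\mu)$ and define
$$\eta u_1=N\big(Y_1+h(Y_1)\big),\qquad \eta u_2=NY_2,\qquad \eta u_3=NY_3,$$
$$x(t)=\frac{\lambda\rho}{\mu}+\frac{\lambda}{\omega^2}y(\omega t),\qquad r=\frac{\dot x+\mu x}{\lambda}.$$
Equation (17) says exactly that $\dot r+r=s(x)$. Being periodic, $r$ is an exponentially weighted average of past values of $s(x)$, and $\mu x/\lambda$ is such an average of past values of $r$. Hence $r\in\mathcal R$ and $x\in\operatorname{int}\mathcal X$.

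The gain $g_1=\frac12N\omega^2(1+h')$ is positive and satisfies
$$\Big|\sqrt{g_1}-\frac{\sqrt a+\sqrt b}{2}\Big|\le\omega\sqrt{N/2}\;C_0\epsilon\le\frac{C_*(1+\mu)}{2}\le\frac{\sqrt b-\sqrt a}{2}.$$
So $a\le g_1\le b$.

For $p>3$, replace path 3 by $n=p-2$ copies. Give each copy the density $x_3/n$, the routing ratio $r_3/n$ and the affine signal $\xi\mapsto u_3(n\xi)+\eta^{-1}\log n$. The equations (2) are preserved. ∎

**Remark 2.** In these examples the free-flow equilibrium is unique and locally exponentially stable, and free flow is invariant. Only global convergence fails. Thus Proposition 3 does not extend to any $p\ge3$. By Corollary 1(b), such examples are impossible when $\sqrt b-\sqrt a<1+\mu$. The largest safe width therefore lies between $1+\mu$ and $C_*(1+\mu)$, for all $a\ge0$, $\lambda$, $\eta$, $\mu$ and $p\ge3$.

## IV. Illustrative Example

We apply the results to the design problem of [1]. The statements below follow from Section III and use no simulation.

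### A. Information design

Let $x^*\in\operatorname{int}\mathcal X$ be any target with $\sum_jf_j(x_j^*)=\lambda$. Let the actual travel times $\tau_j$ satisfy $\tau_j'(x_j^*)>0$. For any common constant $u_0$, announce
$$u_j(x_j)=\tau_j'(x_j^*)(x_j-x_j^*)-\frac1\eta\log f_j(x_j^*)+u_0. \tag{22}$$
Then $\lambda s(x^*)=f(x^*)$, so the target is an equilibrium. Near it, each signal reports changes in travel time correctly to first order.

Under Assumption 1, condition (14) holds with $\theta=1$ and $k_j=g_j$, so the target is exponentially stable in free flow for every $\eta$. If the outflows are nondecreasing, Proposition 5 gives convergence from every initial state. These signals need not satisfy (6), so congestion may occur during a finite transient.

### B. Numerical values

The network in [1] has $\lambda=1$, $f_j=\min(\mu_jx_j,\bar f_j)$ and $\tau_j=t_j^0\big(1+1.5(x_j/\bar x_j)^2\big)$, with
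$$\mu=(2,2,3,2.5,4),\qquad \bar x=(0.15,0.15,0.175,0.2,0.2),\qquad t^0=(8,6,5,5,2).$$
For $\eta=20$, condition (4) requires $|u_j'|<0.2$. At the density $x_5^*=0.156$ reported there, the actual slope is $\tau_5'(x_5^*)=23.4$, which is $117$ times that limit. The design (22) uses this slope and stabilizes any feasible interior target with this value of $x_5^*$. Steep nonlinear signals are also admissible. For instance, Corollary 1(b) allows each slope to vary arbitrarily in $[20,29]$, since $\sqrt{290}-\sqrt{200}<3$.

Now keep only paths 4 and 5, let $\lambda=0.5$, and announce the actual travel times. The slope condition in (4) holds only for $\eta<2/15$. The critical flows are $0.5$ and $0.8$, so (6) holds automatically. Theorem 1 gives invariance and exponential convergence on all of $\mathcal X\times\mathcal R$ for every $\eta>0$.

## V. Conclusion

For parallel paths with strongly increasing free-flow outflows, stability does not require signals with small slopes. On two paths, a sharp lower bound on the slopes makes any free-flow equilibrium unique and exponentially stable in free flow. On three or more paths, that bound alone is insufficient, and a square-root window on the variation of the slopes restores the conclusion. For increasing signals and identical linear outflows, the window is optimal up to an absolute constant.

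We have not determined that constant, and (14) is only a sufficient condition for an individual signal. Networks with shared links and outflows that decrease under congestion remain to be treated.
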